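# Sharp Limits for Detecting Context-Hashed Watermarks for Large Language Models Under Human Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many watermarks for large language models (LLMs) seed each token by hashing the preceding $m$ tokens. The standard analysis treats a token as noise once its window has been edited, which leads to a sparse mixture and to the detection boundary $q+2p=1$. We show that this is not the limit of the watermark, because a verifier who holds the key can also hash windows that do not occur in the text.

In a symmetric model of next-token distributions with random substitutions, we determine the true limit as $m$ grows. The critical text length is $\exp\{m(s_\star-1)H_{s_\star}+o(m)\}$. Here $H_s$ is the Rényi entropy of the edits, and $s_\star$ is the order, clipped to $[1,2]$, at which it equals the Rényi divergence of the watermark. For texts made of responses of subexponential length, we also find the exact exponential trade-off between text length and adaptive hash evaluations. With one evaluation per token, the boundary is $q+s_\star p=1$. A procedure that we call context repair attains these limits.

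Finally, with insertions and deletions allowed, we locate a sharp transition between exponential and linear text length. On the linear side, the watermark is detectable even though every window has been edited.

## 1 Introduction

A watermark lets the provider of an LLM recognize its output by correlating the sampled tokens with secret pseudorandom numbers. In the Gumbel-max watermark [1], the green-list watermark [17] and SynthID-Text [10], these numbers come from a keyed hash of the last $m$ tokens. A long window keeps the numbers from repeating, and $m$ must grow at least logarithmically in the amount of text if repetitions are to be avoided altogether. A long window is also regarded as fragile, since a single edit changes $m$ hash inputs.

Li, Ruan, Wang, Long and Su [21] gave a statistical theory of this fragility. They attach a pivotal statistic to each observed window and let it carry signal with probability $\varepsilon_n=n^{-p}$, where $n$ is the text length. When the most likely token has probability $1-n^{-q}$, they prove that these statistics reveal the Gumbel-max watermark if $q+2p<1$ and do not if $q+2p>1$. Their truncated goodness-of-fit test attains this boundary. They close by raising the question of the information-theoretic boundary beyond pivotal statistics.

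Their scaling arises naturally. If tokens are edited at a constant rate $\delta$ and $m$ is proportional to $\log n$, then the fraction $(1-\delta)^{m+1}$ of intact windows is a negative power of $n$. The mixture model then predicts that detection needs at least about $(1-\delta)^{-2m}$ tokens.

This prediction assumes that the verifier hashes only the windows it is shown. It can also guess what a window was before editing. A wrong guess returns noise, while a correct guess returns numbers that favor the next original token and so help with the next guess. The watermarked text is a path through a random trellis, like a codeword of a convolutional code. We determine how much this structure is worth.

### 1.1 Our Contributions

Let $D_s$ be the Rényi divergence carried by one watermarked token, and let $H_s$ be the Rényi entropy of an original token given its edited version. The first is nondecreasing in $s$ and the second is nonincreasing. Let $s_\star$ be their crossing point, clipped to $[1,2]$. Section 4 gives the precise assumptions.

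**The information-theoretic limit.** Under random substitutions, the critical length over all verifiers is $\exp\{m(s_\star-1)H_{s_\star}+o(m)\}$. There are three phases.

| Phase | $s_\star$ | Critical length | Length with one hash per token |
|---|---|---|---|
| $D_1>H_1$ | $1$ | $mD_1/(D_1-H_1)$ | $(1-\delta)^{-m}$ |
| $D_1<H_1$ and $D_2>H_2$ | root of $D_s=H_s$ | $e^{m(s_\star-1)H_{s_\star}}$ | $(1-\delta)^{-s_\star m}$ |
| $D_2\le H_2$ | $2$ | $e^{mH_2}$ | $(1-\delta)^{-2m}$ |

In every phase the critical length is exponentially smaller than the mixture prediction.

**The trade-off between text and computation.** We identify one explicit quantity $\Gamma(n,N)$ that governs detection from $n$ tokens with $N$ hash evaluations. The lower bound covers all adaptive verifiers of an ideal hash and uses no hardness conjecture. With about one evaluation per token, the boundary $q+2p=1$ is optimal exactly in the last phase.

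**A phase transition for general edits.** Allow insertions and deletions, and let $H$ be the conditional entropy per original token given the edited text. If $D_1>H$, then $(1+o(1))\,mD_1/(D_1-H)$ original tokens are necessary and sufficient. If $D_1<H$, exponentially many are necessary.

None of these results changes how the text is generated.

### 1.2 Related Work

The closest work is [21]. Blanchet et al. [6] extend its boundary to growing vocabularies and study localization, and Bhattacharyya and Bonnerjee [5] derive boundaries for another watermark. Chai and Wang [7] show that the full pseudorandom vector at each observed position can be more informative than the pivot for estimating watermark proportions. Delbianco et al. [11] compute edit tolerances from the probability that a window survives. These analyses use the pseudorandomness attached to the observed positions, whereas our verifier may inspect the whole hash table. Our symmetric model is taken from Lattimore [20], who studies unedited text. Other work obtains robustness by changing the watermark, through alignment to a key sequence [19] or through pseudorandom codes [9, 13].

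Several of our tools are classical. The search in Section 3.2 is a form of sequential decoding [12] and of seed-and-extend search [3]. The equation for $s_\star$ is analogous to those for the error and computation exponents of convolutional codes [14, 24]. From a known root of a tree, the comparison of $D_1$ with $H_1$ is the nondegeneracy criterion of Kahane and Peyrière [15]. Related thresholds for planted paths appear in [4, 8, 16]. Our lower bounds use size-biasing [22], truncated second moments and the blowing-up argument [2]. The additional difficulties here are that no point of the path is known, all positions share one table, and the table is queried adaptively.

### 1.3 Organization of the Paper

Section 2 describes the watermark. Section 3 states the testing problem and the method, and Section 4 gives the guarantees. Section 5 discusses their scope. All proofs are in the Supplementary Material.

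## 2 Preliminaries

**Watermark embedding.** The vocabulary $\mathcal W$ has fixed size $V$. We model the keyed hash as a table of i.i.d. *rows* $\zeta(c)$, one for each *context* $c\in\mathcal W^m$. For a string $x$, write $c_t(x)=x_{t-m}\cdots x_{t-1}$. Given a next-token prediction (NTP) distribution $P_t$, a decoder $\mathcal S$ outputs
$$X_t=\mathcal S\big(P_t,\zeta(c_t(X))\big).$$
For the Gumbel-max watermark, a row is a vector $(U_w)_{w\in\mathcal W}$ of independent uniform variables, and $\mathcal S(P,U)=\arg\max_w P_w^{-1}\log U_w$.

The text consists of $b\ge1$ responses of length $\ell$, so $n=b\ell$. The first $m$ tokens of each response are sampled without the watermark, and the other positions are called *active*. A position whose context was used before is also sampled without the watermark. Such repetitions will have vanishing probability.

**The symmetric model.** To express that the verifier does not know which tokens the model favors, we draw the $P_t$ independently from a permutation-invariant law $\xi$, as in [20]. Define
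$$L(w,\zeta)=V\cdot\mathbb P_{P\sim\xi}\big(\mathcal S(P,\zeta)=w\big).$$
We assume only that $(L(w,\zeta))_{w\in\mathcal W}$ is exchangeable. This holds for any decoder that treats token labels symmetrically, including the three mentioned above. The coordinates lie in $[0,V]$, sum to $V$ and have mean one. Writing $L$ for one coordinate, set
$$M_s=\mathbb E L^s,\qquad D_s=\frac{\log M_s}{s-1},\qquad D_1=\mathbb E[L\log L],\qquad \chi=M_2-1 .$$
All logarithms are natural.

## 3 Method

### 3.1 Problem Formulation

The editor independently replaces each token $x$ by $y$ with probability $Q(x|y)$. Every row and column of the matrix $Q$ is a rearrangement of a fixed, nonuniform probability vector $\nu$. Its largest entry is $Q(x|x)=1-\delta<1$. Examples are replacement by a uniformly random token and replacement within synonym classes of equal size.

The generated text $X$ is marginally uniform, so $Q(x|y)$ is also the posterior probability of the original token. For strings, $Q$ denotes the product over positions. Put
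$$\kappa_s=\sum_i\nu_i^s,\qquad H_s=\frac{\log\kappa_s}{1-s},\qquad H_1=-\sum_i\nu_i\log\nu_i,\qquad H_\infty=-\log(1-\delta).$$

The verifier receives $Y\in\mathcal W^n$ and reads at most $N$ rows, chosen adaptively. We write $N=\infty$ when it may read the whole table. It tests
$$\mathcal H_0:\ Y\text{ is independent of the table}\qquad\text{against}\qquad \mathcal H_1:\ Y\text{ is the edited version of }X .$$
We say that detection is *possible* if both errors can be made to vanish, with the Type I error vanishing uniformly over all fixed texts. It is *impossible* if the sum of the errors of every verifier is at least $1-o(1)$, even when the null text is known to be uniform.

Let $\varphi(s)=\log(\kappa_sM_s)$. This function is convex, with $\varphi(1)=0$ and $\varphi'(1)=D_1-H_1$. Define
$$s_\star=\max\{s\in[1,2]:\varphi(s)\le0\}.$$

**Definition 3.1.** List the entries of $\nu^{\otimes m}$, each repeated $n$ times. Let $\Gamma_s(n,N)$ be the sum of the $s$-th powers of the $N$ largest, and let $\Gamma=\Gamma_{s_\star}$. In particular,
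$$\Gamma(n,\infty)=n\kappa_{s_\star}^m,\qquad \Gamma(n,n)=n(1-\delta)^{s_\star m}.\tag{1}$$

### 3.2 The Context Repair Method

Suppose that a guessed context is correct with probability $\pi$. Following the table from that guess multiplies its weight by a factor $QL$ at each step. When $s_\star<2$, the true continuation gains the missing factor $1/\pi$ with probability about $\pi^{s_\star-1}$, so each guess is worth $\pi^{s_\star}$. When $s_\star=2$, it is at least as good to add up weak evidence, and each guess contributes order $\chi\pi^2$ to the squared signal-to-noise ratio.

Let $L^*$ have the size-biased law of $L$, that is, $\mathbb E f(L^*)=\mathbb E[Lf(L)]$. Let $\Sigma_j$ be a random walk whose steps are distributed as $\log Q(X_1|Y_1)+\log L^*$, with the two terms independent.

**Algorithm 1 (Context repair).** The inputs are a text $y$, a budget $N$ and a small constant $\eta>0$.

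1. Choose a positive entry $\pi$ of $\nu^{\otimes m}$, with multiplicity $B$, that maximizes $\min(N,nB)\pi^{s_\star}$. Set $J=\lfloor e^{-2\eta m}\min(N/B,n)\rfloor$.

2. Set $k=1$ if $s_\star=2$, and $k=\lceil(\log(m/\pi)+\eta m)/\varphi'(s_\star)\rceil$ otherwise. Take $J$ disjoint blocks of length $m+k$, each inside one response. The *seeds* of a block are the $B$ contexts that have probability $\pi$ under $Q$ given its first $m$ tokens.

3. *If $s_\star=2$.* For each distinct seed $c$, let $y(c)$ be the last token of the first block that lists $c$. Reject if
$$T=\sum_c\Big(\sum_wQ(w|y(c))L(w,\zeta(c))-1\Big)\ge\frac{JB\pi\sigma^2}2,\qquad \sigma^2=\chi\,\frac{V\kappa_2-1}{V-1}.$$

4. *If $s_\star<2$.* Extend each seed one token at a time, in all possible ways. With positions numbered within the block, a candidate $x$ at depth $j$ has weight
$$W_j(x)=\prod_{t=m+1}^{m+j}Q(x_t|y_t)\,L\big(x_t,\zeta(c_t(x))\big).$$
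Discard it if it reuses a context or if $W_j<e^{-\eta m}$. It *succeeds* if it reaches depth $k$ with $\pi W_k\ge m$. Reject if the budget runs out or if at least $J\beta/2$ blocks contain a success, where
$$\beta=B\pi\cdot\mathbb P\Big(\min_{j\le k}\Sigma_j\ge-\eta m,\ \ \Sigma_k\ge\log(m/\pi)\Big).$$

## 4 Theoretical Guarantees

All limits are taken as $m\to\infty$, with $V$ and the edit law fixed.

**Assumption 4.1.**

(a) $\ell/m\to\infty$ and $\limsup m^{-1}\log n<\frac16\log V$.

(b) Either $\xi$ is fixed with $\chi>0$ and $D_1\ne H_1$ (*constant signal*), or $\xi$ depends on $m$ and $\chi>0$ decays exponentially in $m$ (*vanishing signal*).

The bound on $n$ makes long accidental repetitions unlikely. For a vanishing signal, $s_\star=2$ for all large $m$.

### 4.1 Detectability

**Theorem 4.1 (Impossibility).** *Let Assumption 4.1 hold, and suppose that $\chi\,\Gamma(n,N)\le e^{-cm}$ for some $c>0$. Detection is impossible in each of the following cases:*

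*(a) $N=\infty$;*

*(b) $\log\ell=o(m)$ and $Nn^2=o(V^m)$.*

Part (a) allows a single uninterrupted response. In part (b), the condition on $N$ keeps the verifier from reading a large part of the table.

### 4.2 Optimality of Context Repair

**Theorem 4.2 (Achievability).** *Let Assumption 4.1 hold, and suppose that $\chi\,\Gamma(n,N)\ge e^{cm}$ for some $c>0$. Then Algorithm 1 with $\eta=c/7$ reads at most $N$ rows, its Type I error vanishes uniformly over all texts, and its Type II error vanishes.*

The two theorems match in the exponent.

**Corollary 4.1 (Critical length).** *Let Assumption 4.1 hold with a constant signal, let $N=\infty$, and suppose that $m^{-1}\log n\to a$. Detection is possible if $a>(s_\star-1)H_{s_\star}$ and impossible if $a<(s_\star-1)H_{s_\star}$.*

Since $\kappa_{s_\star}\ge(1-\delta)^2$, this threshold lies within the range of Assumption 4.1 whenever $\delta<1-V^{-1/12}$. For $V=32{,}000$, this covers all edit rates up to 57%.

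**Corollary 4.2 (Boundaries in the $(p,q)$ plane).** *Let Assumption 4.1 hold, with $(1-\delta)^{m+1}=n^{-p+o(1)}$ and $\chi=n^{-q+o(1)}$, where $p>0$ and $q\ge0$.*

*(a) For unrestricted verifiers, the detection boundary is*
$$q+\frac{(s_\star-1)H_{s_\star}}{H_\infty}\,p=1 .$$
*The coefficient of $p$ is strictly smaller than $s_\star$, and hence smaller than $2$.*

*(b) If $\log\ell=o(m)$ and $N=n^{1+o(1)}$, the detection boundary is $q+s_\star p=1$.*

*Remark 4.1 (Comparison with the mixture model).* For the Gumbel-max watermark with $1-\max_wP_{t,w}=\Delta\le0.1$, we have $\Delta/4\le\chi\le V^2\Delta$ (Section A.4). Thus $p$ and $q$ are the parameters of [21]. The impossibility results there concern pivots in a mixture model and are not contradicted. They do not extend to the underlying watermark.

*Remark 4.2 (An example).* Take the Gumbel-max watermark with $V=32{,}000$, NTP distributions uniform on ten tokens, and uniformly random substitutions. Then $M_s\approx10^s/(9s+1)$. The first phase extends to $\delta\approx0.10$, and the last begins at $\delta\approx0.56$. At $\delta=0.3$ we get $s_\star\approx1.3$ and a critical length of about $1.56^m$, against $2.04^m$ in the mixture model.

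### 4.3 Insertions and Deletions

We now let the editor perform $n$ i.i.d. operations on one response. In operation $j$ it draws a length in $\{0,1,2\}$, reads that many further generated tokens as a piece $E_j$, and writes one token $Y_j$ whose law depends on $E_j$. Length zero is an insertion, length one is a copy or substitution, and length two includes a deletion. We assume that $Y_j$ is uniform when the tokens read are uniform.

The original text is $X=E_1\cdots E_n$. Define
$$\lambda=\mathbb E|E_1|,\qquad h_k=\mathrm H(E_1\cdots E_k\mid Y_1,\dots,Y_k),\qquad h=\inf_k\frac{h_k}k,\qquad H=\frac h\lambda .$$
Here $h_k$ is the conditional Shannon entropy of the concatenated string, without its division into pieces. We assume $\lambda,h>0$. For substitutions alone, $H=H_1$.

**Theorem 4.3 (Linear or exponential length).** *Let $\xi$ be fixed and $N=\infty$.*

*(a) Suppose that $D_1>H$ and $\lambda n/m\to\rho\in(0,\infty)$. Detection is possible if $\rho>D_1/(D_1-H)$ and impossible if $\rho<D_1/(D_1-H)$.*

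*(b) If $D_1<H$, there is $c>0$ such that detection is impossible whenever $n\le e^{cm}$.*

In part (a), with probability tending to one, no $m$ consecutive operations are all faithful copies. An edit in every window therefore does not remove the watermark. It can, however, make the watermark expensive to find.

**Corollary 4.3 (Statistical–computational gap).** *Consider substitutions in one response, with $\xi$ fixed and $D_1>H_1$. Then $O(m)$ tokens suffice for detection. For every $\eta>0$, detection is impossible with $e^{o(m)}$ tokens and at most $e^{m(H_1-\eta)}$ hash evaluations.*

## 5 Discussion

Counting intact windows underestimates what survives editing. The relevant comparison is between the information in the watermark and the entropy of the edits. When the former is larger, a longer window costs only proportionally more text, and the exponential cost falls on the verifier's computation.

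These results are asymptotic in $m$, and we have not measured the gain at the short windows used in practice. Power is analyzed in the symmetric model, with $\xi$ and the edit law known, although the Type I guarantee holds for every text. Three questions remain open: the exact exponent in Theorem 4.3(b), the extension of Theorem 4.1(b) to a single exponentially long response, and adaptation to unknown $\xi$ and $\nu$.

# Supplementary Material

## A Proofs for Theoretical Guarantees

**Notation and basic facts.** Under $\mathbb P_0$, the text $Y$ is uniform and independent of the table. The law under $\mathcal H_1$ is $\mathbb P_1$. Constants $C$ do not depend on $m$.

If $(A_j,A_j')$ are i.i.d. pairs of tokens with uniform marginals, then for every interval $I$ and shift $d\ne0$,
$$\mathbb P(A'_I=A_{I+d})=V^{-|I|}.\tag{2}$$
For $d>0$, impose the equations from left to right. Equation $j$ involves the pair with index $j+d$, which no earlier equation involves. For $d<0$, reverse the order. Applying (2) to $X$ and to independent draws from $Q(\cdot|Y)$ gives
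$$\mathbb E\,Q(X_{I+d}|Y_I)=\mathbb E\sum_zQ(z|Y_I)Q(z|Y_{I+d})=V^{-|I|}.\tag{3}$$

Let $R$ be the set of strings in which no substring of length $r$ occurs twice. Until Section A.5, take $r=\lfloor m/3\rfloor$. By (2) and Assumption 4.1, $\mathbb P_1(X\notin R)\le n^2V^{-r}\to0$.

The *rows of $x$* are the rows at its active contexts. For $x\in R$ they are distinct, and we put
$$L_t=L\big(x_t,\zeta(c_t(x))\big),\qquad\Lambda(x)=\prod_{t\text{ active}}L_t .$$
Then $\mathbb E_0\Lambda(x)=1$ and
$$\mathbb P_1(X=x,\,Y=y,\,d\zeta)=V^{-n}Q(x|y)\Lambda(x)\,\mathbb P_0(d\zeta)\qquad(x\in R).\tag{4}$$
Write $\mathbb E_x[\,\cdot\,]=\mathbb E_0[\Lambda(x)\,\cdot\,]$, an expectation over the table with $y$ fixed. Under $\mathbb E_x$ all rows are independent, and the $L_t$ are i.i.d. copies of $L^*$. Up to the event $X\notin R$, we may therefore treat the $L_t$ along $X$ as i.i.d. and independent of $(X,Y)$. Finally,
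$$\mathbb E\,Q(X_t|Y_t)^{s-1}=\kappa_s,\qquad\mathbb E(L^*)^{s-1}=M_s\ge1 .$$

### A.1 Proof of Theorem 4.2

The vector $\nu^{\otimes m}$ has at most $(m+1)^V$ distinct entries, so
$$\chi\min(N,nB)\pi^{s_\star}\ge e^{cm}(m+1)^{-V}.$$
Since $B\pi\le1$ and $\chi\le V$, it follows that $J\to\infty$ and, for large $m$,
$$\chi JB\pi^{s_\star}\ge e^{(c-3\eta)m}.\tag{5}$$
The blocks fit, because $k=O(m)$, $\ell/m\to\infty$ and $J\le ne^{-2\eta m}$.

**The case $s_\star<2$.** The signal is then constant, $\varphi(s_\star)=0$, and $\mu:=\varphi'(s_\star)>0$ by convexity and $D_1\ne H_1$.

Fix any text under the null. The expected total weight of the retained depth-$j$ descendants of a seed is at most one. Their expected number is thus at most $e^{\eta m}$. Each costs one query, so the full search makes at most $JBke^{\eta m}\le Nke^{-\eta m}$ queries in expectation. The budget therefore runs out with vanishing probability. The expected number of successes in one block is at most
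$$\frac1m\sum_x\mathbb E_0\big[\pi W_k(x)\mathbf 1\{x\text{ succeeds}\}\big]\le\frac\beta m .$$
For the last inequality, the factors $L$ size-bias the distinct rows of $x$, and the factors $Q$ give its tokens their posterior law. By Markov's inequality, the Type I error is at most $2/m+ke^{-\eta m}$.

Under the alternative, apart from the event $X\notin R$, the original strings of the blocks succeed in the full search independently, each with probability $\beta$. It suffices to show that $J\beta\to\infty$.

Tilt each step $z$ of the walk by $e^{(s_\star-1)z}$. The normalizing constant is $e^{\varphi(s_\star)}=1$, and the tilted mean is $\mu$. By the strong law, the event
$$\min_{j\le k}\Sigma_j\ge-\eta m,\qquad|\Sigma_k-k\mu|\le\eta m$$
has tilted probability tending to one. On this event, $\log(m/\pi)\le\Sigma_k\le\log(m/\pi)+2\eta m+\mu$. Undoing the tilt gives $\beta\ge B\pi^{s_\star}e^{-3\eta m}$ for large $m$. By (5), $J\beta\ge e^{\eta m}/V$.

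**The case $s_\star=2$.** The test reads at most $JB\le N$ rows. Exchangeability and $\sum_wL(w,\zeta)=V$ give
$$\operatorname{Cov}\big(L(w,\zeta),L(w',\zeta)\big)=\chi\,\frac{V\mathbf 1\{w=w'\}-1}{V-1}.\tag{6}$$
Under the null, for any text, the summands of $T$ are independent with mean zero and variance $\sigma^2\asymp\chi$. The Type I error is at most $4/(JB\pi^2\sigma^2)$, which vanishes by (5).

Under the alternative, condition on $X\in R$ and $Y$. Each row has density at most $V$, so the conditional variance of $T$ is at most $VJB\sigma^2=o\big((JB\pi\sigma^2)^2\big)$. By (6), a seed $c$ equal to an active context $c_t(X)$ has conditional mean $g(X_t,y(c))$, where
$$g(w,y)=\chi\,\frac{VQ(w|y)-1}{V-1},\qquad|g|\le\chi .$$
All other seeds have mean zero.

Let $T'$ be the sum of $g(X_t,Y_t)$ over the block ends $t$ for which $c_t(X)$ is a seed of its own block. Unconditionally, the blocks contribute independently, $\mathbb ET'=JB\pi\sigma^2$, and $\operatorname{Var}T'\le JB\pi\chi^2$. Since $JB\pi\to\infty$, we get $T'/\mathbb ET'\to1$ in probability.

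The conditional mean of $T$ differs from $T'$ by at most $2\chi$ times the number of pairs ($t$, block) for which $c_t(X)$ is a seed of a block that does not end at $t$. By (3) and Markov's inequality, the expected number of such pairs is at most $nJV^{-m}/\pi$. By (5), its ratio to $JB\pi$ is at most $n^2V^{1-m}\to0$. Hence $T/(JB\pi\sigma^2)\to1$ in probability. ∎

### A.2 Proof of Theorem 4.1(a)

Two strings *meet* if they share a substring of length $m$. For $x\in R$, define
$$F(x)=\sum_{x'\in R\text{ meeting }x}Q(x'|y)\,\mathbb E_0[\Lambda(x')\mid\text{rows of }x].$$
Strings that do not meet have disjoint rows. Therefore
$$\sum_{x'\in R}Q(x'|y)\,\mathbb E_x\big[\mathbf 1\{F(x)\le1\}\Lambda(x')\big]\le\mathbb E_x\big[\mathbf 1\{F(x)\le1\}(1+F(x))\big].\tag{7}$$

**Lemma A.1.** *Let $F\ge0$ be any function of $x$, $y$ and the rows of $x$ that satisfies (7). If $\mathbb P_1(X\in R)\to1$ and $F(X)\to0$ in $\mathbb P_1$-probability, then detection is impossible.*

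*Proof.* Put $Z=\sum_{x\in R}Q(x|Y)\Lambda(x)\mathbf 1\{F(x)\le1\}$. By (4), $\mathbb E_0Z\to1$. By (7),
$$\mathbb E_0Z^2\le1+\mathbb E_1\big[F(X)\mathbf 1\{X\in R,\ F(X)\le1\}\big]\to1 .$$
So $Z\to1$ in $L^2(\mathbb P_0)$. The $\mathbb P_1$-law of $(Y,\zeta)$ dominates $Z\,\mathbb P_0$. Its total variation distance from $\mathbb P_0$ is thus at most $\mathbb E_0(1-Z)_+\to0$. ∎

A *match* of $x'$ with $x$ is a pair $(I,d)$, where $I$ is a maximal interval with $x'_I=x_{I+d}$ and $|I|\ge m$. For any pair $(I,d)$ with $|I|\ge m$, let $I^\circ=I$ if $d=0$. If $d\neq0$, let $I^\circ$ be $I$ with $r$ positions removed from each end. Set
$$w(I,d)=V\,Q(x_{I^\circ+d}|y_{I^\circ})\prod_tL_{t+d}.$$
The product runs over the positions $t\in I$, other than the first $m$, for which $t$ and $t+d$ are both active. Let $S_0$ and $S_1$ be the sums of $w(I,d)$ over $d=0$ and over $d\ne0$, and let $S=S_0+S_1$.

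**Lemma A.2.** *For $x,x'\in R$, the intervals $I^\circ$ of distinct matches are disjoint. Moreover, $F(x)\le e^{S(x)}-1$.*

*Proof.* Distinct matches with the same shift are disjoint. Matches with different shifts overlap in fewer than $r$ positions, since otherwise $x\notin R$. Such an overlap lies at an end of both intervals, and at least one of the two is trimmed. This proves the first claim.

In $\mathbb E_0[\Lambda(x')\mid\text{rows of }x]$, the rows that are not shared integrate to one. Each shared row belongs to exactly one match. It contributes $L_{t+d}$ if $t\in I$, and at most $V$ if $t$ is the position just after $I$. By disjointness, the strings $x'$ with a given set of matches have total $Q$-mass at most $\prod Q(x_{I^\circ+d}|y_{I^\circ})$. Summing over nonempty sets of matches gives $F\le\prod_{I,d}(1+w(I,d))-1\le e^S-1$. ∎

**Constant signal.** If $s_\star=1$, then $\Gamma(n,\infty)=n$ and the hypothesis fails. So assume $D_1<H_1$. Then $M_2<V$, because $M_2=V$ would force $L\in\{0,V\}$ and $D_1=\log V$. Also $\kappa_sM_s<1$ for all $s\in(1,s_\star)$.

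Let $\nu_{\min}$ be the least positive entry of $\nu$. Since $\Gamma_s\le\Gamma\,\nu_{\min}^{-m(s_\star-s)}$, we can fix $s\in(1,s_\star)$ such that
$$\Gamma_s(n,N)\le Ce^{-cm/2}.\tag{8}$$
Put $\theta=s-1$. Subadditivity of $u\mapsto u^\theta$ and (3) give
$$\mathbb E_1[S_0^\theta;\,X\in R]\le nV\sum_{j\ge0}\kappa_s^{m+j}M_s^j\le Cn\kappa_s^m\to0,$$
$$\mathbb E_1[S_1;\,X\in R]\le n^2V\sum_{j\ge0}V^{-(m+j-2r)}M_2^j\le Cn^2V^{-m/3}\to0.\tag{9}$$
Lemmas A.1 and A.2 complete this case.

**Vanishing signal.** Fix $\gamma\in(1,1/\kappa_2)$, so that $\gamma<V$. For large $m$, convexity gives $(1+\chi)^j\le1+\chi\gamma^j/(\gamma-1)$ for all $j\ge1$. By (6), each shared row contributes at most $1+\chi$ to $\mathbb E_0[\Lambda(x)\Lambda(x')]$. Hence
$$\mathbb E_0[\Lambda(x)\Lambda(x')]\le\prod_{\text{matches}}(1+a_I),\qquad a_I=\frac{\chi\gamma^{|I|-m+1}}{\gamma-1}.$$
Expand the product and use the disjointness in Lemma A.2. This shows that (7) holds with $F$ replaced by $e^{\widetilde S}-1$, where
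$$\widetilde S=\sum_{I,d}a_I\,Q(x_{I^\circ+d}|y_{I^\circ})$$
does not depend on the table. Summing geometric series as above gives $\mathbb E_1\widetilde S\le C(\chi n\kappa_2^m+n^2V^{-m/3})\to0$. Lemma A.1 applies. ∎

### A.3 Proof of Theorem 4.1(b)

We may assume that the verifier is deterministic and makes $N$ distinct queries $c_1,\dots,c_N$. Write $X^i,Y^i$ for response $i$. When applied to one response, $R$, $\Lambda$, $F$ and $S$ refer to strings of length $\ell$, and we set $\Lambda(x)=1$ for $x\notin R$.

**Step 1: separating the responses.** Define an auxiliary law $\mathbb P'$ with one table for each response. Draw $(X,Y)$ as before, and then draw the tables independently, table $i$ with density $\Lambda(X^i)$.

Let $\rho_j^i$ be the $\mathbb P'$-probability that $c_j$ is an active context of $X^i$, given $Y$ and the earlier answers. We answer query $j$ from a table $o_j$ that maximizes $\rho_j^i$. On $\{X\in R\}$, this transcript can be coupled to agree with the $\mathbb P_1$-transcript until some $c_j$ is an active context of a response other than $o_j$. The probability of such a query is at most $\mathbb E'\sum_j\sum_{i\ne o_j}\rho_j^i$.

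Maximality of $\rho_j^{o_j}$ gives
$$\Big(\sum_{i\ne o_j}\rho_j^i\Big)^2\le\sum_{i\ne i'}\rho_j^i\rho_j^{i'}.$$
Under $\mathbb P'$ the likelihood factorizes, so the $X^i$ are independent given the transcript. Thus $\rho_j^i\rho_j^{i'}$ is the conditional probability that $c_j$ is an active context of both responses. The queries are distinct, so $\mathbb E'\sum_j\sum_{i\ne i'}\rho_j^i\rho_j^{i'}\le n^2V^{-m}$. By Cauchy–Schwarz, the coupling fails with probability at most
$$\mathbb P_1(X\notin R)+\sqrt{Nn^2V^{-m}}\to0 .$$

If all tables are independent of the text, the same answering rule produces exactly the null transcript. We work under this null law from now on. Let $\mathcal F_j$ be generated by $Y$ and the first $j$ answers. The likelihood ratio of the $\mathbb P'$-transcript is $\prod_iZ_i$, where
$$Z_i=\mathbb E_0\Big[\sum_xQ(x|Y^i)\Lambda(x)\,\Big|\,\mathcal F_N\Big]$$
and $\Lambda$ is computed from table $i$. It suffices to prove that $\prod_iZ_i\to1$ in probability.

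**Step 2: one response.** First suppose that the signal is constant and $s_\star>1$. Fix $s$ as in (8), and let $\theta=s-1$. Condition on $Y$ and write $y=Y^i$. For $x\in R$, let $\alpha_x$ and $\alpha'_x$ be the centered versions of
$$\Lambda(x)\mathbf 1\{S(x)\le1\}\qquad\text{and}\qquad\Lambda(x)\mathbf 1\{S(x)>1\}.$$
Let $\tau_x$ indicate that some row of $x$ is read from table $i$, and put $t_x=\mathbb E_0[\tau_x\mid Y]$. On $\{\tau_x=0\}$, both $\alpha_x$ and $\alpha'_x$ have mean zero given $\mathcal F_N$. Therefore $Z_i-1=U_i+U_i'$, where
$$U_i=\mathbb E_0\Big[\sum_{x\in R}Q(x|y)\tau_x\alpha_x\,\Big|\,\mathcal F_N\Big]$$
and $U_i'$ is defined in the same way from $\alpha'_x$.

Adaptivity is handled by the following observation. *For a fixed set of rows, the queries up to and including the first one in that set, and whether such a query occurs, are determined by $Y$ and the other rows.* In particular, $\tau_x$ is independent of the rows of $x$, so
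$$\mathbb E_0|U_i'|\le2\sum_{x\in R}Q(x|y)\,t_x\,\mathbb E_x\min(S,1).\tag{10}$$

Next, Jensen's inequality bounds $\mathbb E_0U_i^2$ by
$$\sum_{x,x'\in R}Q(x|y)Q(x'|y)\,\mathbb E_0[\tau_x\tau_{x'}\alpha_x\alpha_{x'}].$$
If $x$ and $x'$ do not meet, split the expectation according to which is read first. The event that $x$ is read first and $x'$ later does not depend on the rows of $x'$, and neither does $\alpha_x$. Since $\alpha_{x'}$ is centered, this part vanishes. The other part vanishes by symmetry.

If they meet, bound $\alpha_x\alpha_{x'}$ by one plus the product of the uncentered variables. Then bound $\tau_x\tau_{x'}$ by $\max(\tau_x,\tau_{x'})$. This indicator is independent of the rows of both strings and has mean at most $t_x+t_{x'}$.

The $Q$-mass of the strings that meet $x$ is at most $\min(S(x),1)$, as the terms of $S$ with $|I|=m$ show. By Lemma A.2, $F\le2S$ when $S\le1$. Using the symmetry between $x$ and $x'$, we obtain
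$$\mathbb E_0U_i^2\le6\sum_{x\in R}Q(x|y)\,t_x\,\mathbb E_x\min(S,1).\tag{11}$$

**Step 3: charging the queries.** We have $\min(S,1)\le S_1+\sum_Iw(I,0)^\theta$. Using $t_x\le1$ and (9), the terms involving $S_1$ contribute $o(1)$ after summing over responses and averaging over $Y$.

For the other terms, $\mathbb E_xw(I,0)^\theta\le VQ(x_I|y_I)^\theta M_s^{|I|-m}$. Let $A_i$ be the set of contexts read from table $i$. Then
$$\sum_i|A_i|=N,\qquad \tau_x\le\sum_t\sum_{c\in A_i}\mathbf 1\{c_t(x)=c\}.$$
Fix one of the at most $\ell^3$ pairs $(t,I)$. Split a context $c$ at position $t$ into its part $c'$ inside $I$ and its part $c''$ outside $I$, and let $v$ be the length of $c''$. Suppressing the corresponding tokens of $y$,
$$\sum_{x:\,c_t(x)=c}Q(x|y)Q(x_I|y_I)^\theta M_s^{|I|-m}=Q(c')^s\,Q(c'')\,\kappa_s^v\,(\kappa_sM_s)^{|I|-m}\le Q(c')^sQ(c'')\kappa_s^v .$$
We claim that, for every realization of the sets $A_i$,
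$$\sum_i\sum_{c\in A_i}Q(c')^sQ(c'')\kappa_s^v\le\Gamma_s(n,N).\tag{12}$$

Fix $i$ and $c'$, and suppose that $j$ values of $c''$ occur. Let $p_1\ge p_2\ge\cdots$ be the entries of $\nu^{\otimes v}$. Then
$$\kappa_s^v\sum_{c''}Q(c'')\le\Big(\sum_lp_l^s\Big)\Big(\sum_{l\le j}p_l\Big)\le\sum_{l\le j}p_l^s .$$
The last inequality holds because the $p$-weighted average of $p_l^{s-1}$ over $l\le j$ is at least its weighted average over all $l$. So the left side of (12) is at most a sum of $Q(c)^s$ over $N$ distinct pairs $(i,c)$, which proves the claim.

Combining (10)–(12), and using (8) and $\log\ell=o(m)$,
$$\sum_i\big(\mathbb E_0U_i^2+\mathbb E_0|U_i'|\big)\le C\ell^3\,\Gamma_s(n,N)+o(1)\to0.\tag{13}$$

**Step 4: the other two regimes.** If $s_\star=1$, take $\alpha_x=0$ and $\alpha'_x=\Lambda(x)-1$. Given $Y$, we have $\mathbb E_0|U_i'|\le2\sum_xQ(x|y)t_x$. The sum over $i$ is at most $2\ell\,\Gamma_1(n,N)\to0$.

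For a vanishing signal, take $\alpha_x=\Lambda(x)-1$ and $\alpha'_x=0$. For large $m$,
$$\mathbb E_0|\alpha_x\alpha_{x'}|\le(1+\chi)^\ell-1\le2\ell\chi .$$
The argument for (11) now gives, conditionally on $Y$,
$$\mathbb E_0U_i^2\le4\ell\chi\sum_{x\in R}Q(x|y)\,t_x\sum_{|I|=m}\sum_dQ(x_{I+d}|y_I).$$
By (3), the terms with $d\ne0$ have total expectation $o(1)$. By (12) with $s=2$, the terms with $d=0$ total at most $4\ell^3\chi\,\Gamma_2(n,N)\to0$. So the left side of (13) vanishes in every regime.

**Step 5: conclusion.** The variable $U_i$ is the terminal value of the martingale $\mathbb E_0[\sum_xQ(x|Y^i)\alpha_x\mid\mathcal F_j]$. This martingale starts at zero and moves only when $o_j=i$. The $U_i$ are therefore orthogonal.

It follows from (13) that $\sum_i(Z_i-1)\to0$ and $\sum_i(Z_i-1)^2\to0$ in probability. Hence $\prod_iZ_i\to1$ in probability, and the total variation distance $\mathbb E_0(1-\prod_iZ_i)_+$ vanishes. ∎

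### A.4 Proofs of the Corollaries

Corollaries 4.1 and 4.2 follow from Theorems 4.1 and 4.2 and from (1). For Corollary 4.2(b), note that $\Gamma(n,N)$ lies between $\min(n,N)(1-\delta)^{s_\star m}$ and $N(1-\delta)^{s_\star m}$, and that $Nn^2=o(V^m)$ by Assumption 4.1. The strict inequality in Corollary 4.2(a) is equivalent to $\kappa_{s_\star}>(1-\delta)^{s_\star}$.

The first claim of Corollary 4.3 follows from Theorem 4.3(a). For the second, more text can only help, so we may assume $n/m\to\infty$. By Chernoff's bound, the entries of $\nu^{\otimes m}$ that exceed $e^{-m(H_1-\eta/2)}$ have exponentially small total mass. Any $e^{m(H_1-\eta)}$ of the remaining entries have mass at most $e^{-\eta m/2}$. So $\Gamma_1(n,N)$ is exponentially small, and Theorem 4.1(b) applies.

It remains to check Remark 4.1. The most likely token is uniform and independent of $\zeta$, so
$$|L(w,\zeta)-1|\le V\,\mathbb P(\text{the output is not the most likely token}\mid\zeta).$$
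This gives $\chi\le V^2\Delta$. For the lower bound, the uniform variable of the selected token has distribution function $u\mapsto\sum_wP_wu^{1/P_w}$ [18]. At $u=1-\Delta$, this is at most $(1-\Delta)^2+\Delta/e\le1-\frac32\Delta$. By symmetry, $\mathbb E[(L(w,U)-1)\mathbf 1\{U_w>1-\Delta\}]\ge\Delta/2$. Cauchy–Schwarz gives $\chi\ge\Delta/4$. ∎

### A.5 Proof of Theorem 4.3

For an interval $K$ of operations, let $E_K$ be the concatenation of its pieces. Let $Q(\cdot|Y_K)$ be the conditional law of $E_K$ given $Y_K$. With this meaning of $Q$, the identity (4), the definition of $F$ and Lemma A.1 remain valid, now for strings $x$ of variable length. Fix a small $\eta>0$ and take $r=\lfloor\eta m\rfloor$. Then $\mathbb P_1(X\notin R)\le4n^2V^{-r}$.

**Achievability.** Reject if $\sum_{x\in R}Q(x|Y)\Lambda(x)\ge m$. By Markov's inequality, the Type I error is at most $1/m$ for every text.

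Under the alternative, divide the operations into groups $K$ of a fixed size $k$, with one shorter group if needed. Then $Q(X|Y)\ge\prod_KQ(E_K|Y_K)$. By the law of large numbers,
$$\frac1m\log\big(Q(X|Y)\Lambda(X)\big)\ge-\frac{\rho h_k}{\lambda k}+(\rho-1)D_1-o_{\mathbb P}(1).$$
If $\rho>D_1/(D_1-H)$, we can choose $k$ so that the constant on the right is positive. The test then rejects with probability tending to one.

For the converse we need an exponential bound on guessing the original text.

**Lemma A.3.** *For each $\eta>0$ there is $c'>0$ such that, for all large $k$ and all sets of strings $A(y)$ with $|A(y)|\le e^{k(h-\eta)}$,*
$$\mathbb P\big(E_1\cdots E_k\in A(Y_1,\dots,Y_k)\big)\le e^{-c'k}.$$

*Proof.* View the event as a set $\mathcal A$ in the product space of the pairs $(E_j,Y_j)$. Let $\mathrm{dist}$ be the Hamming distance to $\mathcal A$. The bounded differences inequality [23] bounds each one-sided deviation of size $u$ of $\mathrm{dist}$ from its mean by $e^{-2u^2/k}$. Consequently, for every $\gamma>0$,
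$$\mathbb P(\mathcal A)\,\mathbb P(\mathrm{dist}\ge\gamma k)\le e^{-\gamma^2k}.$$

Suppose that $\mathbb P(\mathcal A)>e^{-\gamma^2k/2}$. Then, except with probability $e^{-\gamma^2k/2}$, the string $E_1\cdots E_k$ is within $4\gamma k$ insertions and deletions of a string in $A(y')$, for some $y'$ within Hamming distance $\gamma k$ of $Y$. For small $\gamma$ and large $k$, this confines it to a set of size at most $e^{k(h-\eta/2)}$ determined by $Y$. Therefore
$$h_k\le\log2+k(h-\eta/2)+2k\log(V+1)\,e^{-\gamma^2k/2}<kh$$
for large $k$, contradicting the definition of $h$. Take $c'=\gamma^2/2$. ∎

**Impossibility.** For a string $z$, put
$$G(z)=\sum_{K'}\sum_{z'}Q(z'|Y_{K'}).$$
Here $K'$ ranges over all intervals of operations, and $z'$ ranges over the strings obtained from $z$ by removing at most one token from each end. Then $\sum_zG(z)\le n^2(V+1)^2$.

There is $c=c(\eta)>0$ such that, if $n\le e^{cm}$, the following all hold with probability tending to one.

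1. $X\in R$.
2. Any $j$ consecutive operations read at most $\lambda j+\eta(j+m)$ tokens.
3. For every interval of $X$ of length $u\ge m$, the product of the $L_t$ over its last $u-m$ positions is at most $e^{(u-m)D_1+\eta u}$.
4. $G(E_K)\le n^2(V+1)^2e^{-|K|(h-\eta)}$ for every interval $K$ with $|K|\ge m/4$.

Items 2 and 3 follow from Chernoff's bound and a union bound, since $|E_j|\le2$ and $L_t\le V$. For item 4, at most $e^{|K|(h-\eta)}$ strings $z$ violate the stated bound on $G(z)$. Condition on the observed tokens outside $K$, apply Lemma A.3, and take a union bound over $K$.

We bound $F(X)$ on this event. Index each match by its interval $I$ in $X$, and now trim $r$ positions from both ends of every match. As in Lemma A.2, the trimmed matches are disjoint in $x'$. Let $K(I)$ run from the first to the last nonempty piece of $X$ that lies wholly in the trimmed interval. If $|I|=u$, these pieces contain at least $u-2r-2$ tokens. So $|K(I)|\ge m/4$, and item 2 gives
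$$|K(I)|(h-\eta)\ge uH-C\eta u,$$
where $C$ does not depend on $\eta$.

Draw $x'$ from $Q(\cdot|Y)$ by drawing its pieces independently. If $x'$ has the match $I$, then some interval $K'$ of its pieces spells $E_{K(I)}$, less at most one token at each end. Different matches use disjoint intervals $K'$. A given set of matches therefore has probability at most $\prod_IG(E_{K(I)})$.

The argument of Lemma A.2 now gives $F(X)\le e^{S'}-1$, where, by items 3 and 4,
$$S'\le Cn^3\sum_{u=m}^{|X|}\exp\{u(D_1-H)-mD_1+C\eta u\}.$$

If $D_1<H$, choose $\eta$ with $C\eta<(H-D_1)/2$, and then decrease $c$ so that $3c<(H-D_1)/2$. This gives $S'\to0$.

If $D_1>H$ and $\rho<D_1/(D_1-H)$, then $|X|/m\to\rho$ in probability. For small $\eta$, every exponent in the sum is at most a fixed negative multiple of $m$, so again $S'\to0$. In both cases, Lemma A.1 shows that detection is impossible. ∎
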